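# Proportional Fairness and the Price of Anarchy for Networks with Responsive Signals and Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selfish routing in networks whose junctions divide their capacity in response to traffic, and compare it with the best joint choice of routes and signal timings. The model is static, each junction has a convex set of timings, and the delay on a road is a nondecreasing function of its volume-to-capacity ratio. For every control policy that uses only current measurements at its own junction, we determine the price of anarchy and the bicriteria bound exactly. Both depend on the policy through a single number, its distance from proportional fairness. Sharing green time proportionally fairly among the vehicles present attains the classical bounds for networks without signals: a price of anarchy of 4/3 for affine delays, and a bicriteria bound of 2 for arbitrary delays. A policy of this kind attains either bound only if it is proportionally fair. We then show that the degree of asymmetry in mixed autonomy is an instance of the same distance. If right of way can be divided among vehicle types without loss of capacity, proportional fairness restores the classical bounds for any asymmetry, without tolls or knowledge of the demand. If lanes must be shared and the asymmetry is $k$, the best bicriteria bound for arbitrary delays is $1+k$. It is $(1+\sqrt{1+8k})/2$ when autonomous vehicles never need more headway than regular ones.

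## I. INTRODUCTION

Vehicles with autonomous capabilities can follow at short headways, so they use less of a road's capacity than regular vehicles do. Lazar, Coogan and Pedarsani [1] showed that this difference breaks the two basic guarantees for selfish routing. With one vehicle type and affine delays, an equilibrium costs at most $4/3$ times the optimum. For arbitrary delays, it costs no more than an optimal routing of twice the traffic [3]. With two types, both the first factor (the *price of anarchy*) and the second (the *bicriteria*) are unbounded. If the headways differ by a factor of at most $k$ and delays are affine, [1] bounds them by $4/(4-k)$, for $k<4$, and by $1+k/4$.

The same paper points to a second difficulty. A signal that adjusts its timing to traffic makes the delay on one road depend on the flow on another. Drivers then react to the signal while the signal reacts to the drivers. It has been known since the work of Smith [8] that this feedback can waste network capacity.

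In both situations, several streams of traffic compete for one resource, and a local rule determines their shares. We ask how the efficiency of selfish routing depends on that rule, and which rule is best. We work in the static model in which delay is a function of the volume-to-capacity ratio. Our benchmark is a planner who controls every route and every signal.

We answer both questions for policies that use only the current state of their own junction. To each such policy we assign an *unfairness* $\theta\ge1$, which is computed one junction at a time. To each class of delay functions that contains the constants and is closed under rescaling, we assign a convex function $\varphi$. Theorem 1 states that, for every $r>0$,

$$
\inf\ \frac{\text{optimal cost of routing } r \text{ times the demand}}{\text{equilibrium cost}}=\theta\,\varphi(r/\theta),
$$

where the infimum is over all networks and equilibria.

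The value $\theta=1$ gives the classical bounds, and it characterizes *proportional fairness* (Theorem 2). At a junction whose approaches all conflict, this rule gives each approach green time in proportion to the number of vehicles on it. It needs no delay model and no information about the rest of the network. Several standard rules, including equisaturation, have unbounded unfairness when the approaches may be arbitrarily dissimilar.

A lane shared by two vehicle types behaves like a junction run by equisaturation, and the bounds of [1] arise from the case $\theta=k$. The loss found there is therefore caused by the way the road is shared. If right of way can be divided among types without loss, proportional fairness removes the dependence on $k$ altogether (Theorem 3). For lanes that must be shared, we find the exact analogue of the factor 2 (Theorem 4).

Section II reviews related work and Section III sets up the model. Section IV proves the guarantees, Section V gives the matching networks, and Section VI concludes.

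## II. PREVIOUS WORKS

Roughgarden and Tardos [3] proved the bounds $4/3$ and $2$, and Roughgarden [4] showed that simple networks are the worst case. Our upper bounds use the variational method of Correa, Schulz and Stier-Moses [5], in the two-parameter form known as smoothness [6]. Bounds for nonseparable costs, such as those in [1] and [5], compare equilibrium and optimum under the same cost map. They do not let the optimum retime the signals.

For mixed autonomy, [2] extends [1] to polynomial delays, with bounds that grow with $k$. Type-dependent tolls can induce optimal routing under homogeneous asymmetry [12] or affine delays [13], but they are computed from an optimal flow for a known demand. Rey and Levin [14] study signal phases reserved for autonomous vehicles.

Equisaturation is due to Webster [7]. Smith [9] designed a local policy, $P_0$, that maximizes network capacity under selfish routing. Smith and van Vuren [10] study equilibria under responsive policies described by *pressures*, and we adopt that device. Max-pressure control [11] maximizes throughput for given turning ratios. These results concern capacity and stability, and do not bound the ratio of equilibrium delay to optimal delay. Such ratios are known for centralized network design, where capacities are computed from the whole instance [15]–[17]. In particular, [16] obtains $4/3$ for affine delays.

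Proportional fairness is due to Kelly [18]. Its stability as a scheduling and signal policy is studied in [19] and [20]. The ratio that we call unfairness appears in social choice [21]. Closest in spirit to our work are results in machine scheduling, where proportional sharing gives a constant price of anarchy [22] and proportional fairness gives a constant competitive ratio for weighted completion time [23].

Our contribution is the exact relation between unfairness and the efficiency of selfish routing, together with its consequences. We are not aware of an earlier proof that a local signal policy attains the classical bounds against the joint optimum for general delay functions.

## III. MOTIVATION AND MATHEMATICAL FORMULATION

### A. Motivation

**Example 1.** One unit of traffic chooses between two parallel roads that meet at a signal. The roads have saturation flows $s_1=1$ and $s_2=K>1$, and green fractions $g_1+g_2=1$. Road $i$ carries flow $z_i$ and has delay $c_i=z_i/(s_ig_i)$. Giving all traffic and all green time to road 2 costs $1/K$.

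Equisaturation makes $g_i$ proportional to $z_i/s_i$. Both roads then have delay $z_1+z_2/K$, so every split is an equilibrium. The cost approaches $1$ as $z_1\to1$, and the price of anarchy is at least $K$.

Now make $g_i$ proportional to $z_ic_i$, the number of vehicles on road $i$. Then $s_1c_1^2=s_2c_2^2$, so road 2 is faster at every split. All traffic takes road 2, and the cost is $1/K$.

The common delay $z_1+z_2/K$ is exactly the mixed autonomy cost of [1] with asymmetry $K$. This suggests treating signals and vehicle types in one model.

### B. Network Model

A *delay function* is a continuous nondecreasing map $\ell:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Throughout, $\mathcal L$ is a class of delay functions that contains the positive constants and is closed under the rescalings $\ell(u)\mapsto a\ell(bu)$ with $a,b>0$. We write $\mathcal L_\sigma$ for the nonzero polynomials of degree at most $\sigma\ge1$ with nonnegative coefficients, and $\mathcal L_{\rm all}$ for all delay functions.

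A network is a finite directed graph whose edges we call *streams*. Each of finitely many commodities has a positive demand and a nonempty set of allowed simple paths from its origin to a distinct destination. Stream $i$ has a saturation flow $s_i>0$ and a delay function $\ell_i\in\mathcal L$.

The streams are partitioned into *junctions*. Each junction selects a nonnegative vector $g$ of shares for its streams from a compact convex set $G$ that contains a strictly positive vector. The set $G$ can express conflicting movements, overlapping phases and minimum green times. An *uncontrolled* road is a junction with one stream and $G=\{1\}$.

A *plan* consists of path flows that meet the demands, shares $g\in G$ at each junction, and volume-to-capacity ratios $u_i\ge0$. The flow $z_i$ and delay $c_i$ of stream $i$ must satisfy

$$
z_i=s_ig_iu_i,\qquad c_i=\ell_i(u_i). \tag{1}
$$

By Little's law, $N_i=z_ic_i$ is the mean number of vehicles on stream $i$. The social cost is $C=\sum_iN_i$. We write $C^{OPT}(r)$ for the infimum of the cost over all plans for $r$ times the demand.

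If $g_i=0$, the stream is empty and (1) does not determine $u_i$. In that case $u_i$ stands for the ratio that a first infinitesimal user would meet, which depends on the control policy. With minimum green times, this case does not arise.

### C. Policies and Unfairness

The *state* of a junction in a plan is the tuple $(G,s,g,u,c)$ for its streams.

**Definition 1.** A *policy* $\Pi$ is a set of states, called the accepted states, that includes all states of uncontrolled roads. An *equilibrium* under $\Pi$ is a plan in which every junction is in an accepted state and every commodity uses only allowed paths of least delay.

The accepted states are the rest points of the controller. A policy may use flows, delays, counts and saturation flows in any way, and it need not be continuous. It does not see other junctions, or the values of $\ell_i$ away from the current point.

Define the *pressure* of stream $i$ by $p_i=s_iu_ic_i$. Then $p_ig_i=N_i$, so the pressure is the number of vehicles per unit of green time.

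**Definition 2.** The *unfairness* of $\Pi$ is the least $\theta\ge1$ such that every accepted state satisfies

$$
\langle p,g'\rangle\le\theta\,\langle p,g\rangle\qquad\text{for all } g'\in G. \tag{2}
$$

It is $\infty$ if there is no such number. A state is *proportionally fair* if it satisfies (2) with $\theta=1$. The proportionally fair policy accepts exactly these states.

When all flows are positive, proportional fairness reads $\sum_iN_i(g_i'-g_i)/g_i\le0$. Since $G$ is convex, this is equivalent to

$$
g=\arg\max_{g'\in G}\ \sum_iN_i\log g_i' .
$$

The controller thus needs only the counts $N_i$. If $G=\{g\ge0:\sum_ig_i\le1\}$, the rule is $g_i=N_i/\sum_jN_j$.

Finally, let

$$
E_\Pi(r)=\inf\ \frac{C^{OPT}(r)}{C^{EQ}},
$$

where the infimum is over all networks with delays in $\mathcal L$ and all their equilibria under $\Pi$, and $C^{EQ}$ is the equilibrium cost. The *price of anarchy* of $\Pi$ is $1/E_\Pi(1)$. Its *bicriteria* is the least $r$ with $E_\Pi(r)\ge1$, or $\infty$ if there is none.

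## IV. BOUNDING THE PRICE OF ANARCHY

### A. Preliminaries

Unprimed symbols refer to an equilibrium, and primed symbols to a plan for $r$ times the demand. At the equilibrium delays, no allowed path is shorter than a used one. Therefore

$$
\sum_ic_iz_i'\ \ge\ r\,C^{EQ}. \tag{3}
$$

The same inequality holds for each commodity separately.

For $t\ge0$, define

$$
\varphi(t)=\inf\ \sum_m\alpha_m\,t_m\,\hat\ell_m(t_m). \tag{4}
$$

The infimum is over finite families with $\alpha_m>0$, $\sum_m\alpha_m=1$, $t_m\ge0$, $\sum_m\alpha_mt_m=t$, and $\hat\ell_m\in\mathcal L$ normalized by $\hat\ell_m(1)=1$. We call such a family a *mixture with mean $t$*.

The function $\varphi$ is convex, since mixtures can be combined. As $\mathcal L$ contains the constant $1$, we have $0\le\varphi(t)\le t$. Hence $\varphi$ is continuous, and at each positive point it has a supporting line $\lambda t-\mu$ with $0\le\lambda\le1$ and $\mu\ge0$.

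**Lemma 1.** *Suppose that $0\le\lambda\le1$ and $\varphi(t)\ge\lambda t-\mu$ for all $t\ge0$. For any two plans and any stream $i$,*

$$
z_i'\,\ell_i(u_i')\ \ge\ \lambda\,c_iz_i'-\mu\,p_ig_i'. \tag{5}
$$

*Proof.* If $u_i=0$, then $p_i=0$ and $\ell_i(u_i')\ge c_i\ge\lambda c_i$. Otherwise, put $t=u_i'/u_i$ and $\hat\ell(w)=\ell_i(u_iw)/c_i$. This is a normalized member of $\mathcal L$, so

$$
z_i'\,\ell_i(u_i')=p_ig_i'\;t\,\hat\ell(t)\ \ge\ p_ig_i'(\lambda t-\mu).
$$

Since $p_ig_i't=c_iz_i'$, this is (5). ∎

### B. An Exact Bound for Every Policy

**Theorem 1.** *Let $\Pi$ be a policy in the sense of Definition 1, with unfairness $\theta$. For every $r>0$,*

$$
E_\Pi(r)=\theta\,\varphi(r/\theta),
$$

*where for $\theta=\infty$ the right side means its limit as $\theta\to\infty$. The infimum is unchanged if we allow only networks with one commodity and disjoint parallel routes.*

*Proof.* Here we prove $E_\Pi(r)\ge\theta\varphi(r/\theta)$. The matching networks are built in Section V-A.

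Let $\theta$ be finite, and let $\lambda t-\mu$ support $\varphi$ at $r/\theta$. Summing (2) over the junctions gives $\sum_ip_ig_i'\le\theta C^{EQ}$. Sum (5) over the streams and use (3):

$$
C'\ \ge\ (\lambda r-\mu\theta)\,C^{EQ}=\theta\,\varphi(r/\theta)\,C^{EQ}.
$$

If $\theta=\infty$, take $\mu=0$ and $\lambda=\lim_{t\downarrow0}\varphi(t)/t$. Convexity gives $\varphi(t)\ge\lambda t$. Then (3) and (5) yield $C'\ge\lambda rC^{EQ}$, and $\lambda r$ is the required limit. ∎

**Corollary 1.** *Let $\xi=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}$. For delays in $\mathcal L_\sigma$, a policy with unfairness $\theta$ has*

$$
\text{price of anarchy}=\begin{cases}1/(1-\theta\xi),&\theta^\sigma\le\sigma+1,\\ \theta^\sigma,&\text{otherwise,}\end{cases}
$$

$$
\text{bicriteria}=\begin{cases}1+\theta\xi,&\theta^\sigma\le(\sigma+1)^{\sigma+1},\\ \theta^{\sigma/(\sigma+1)},&\text{otherwise.}\end{cases}
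$$

*For delays in $\mathcal L_{\rm all}$, its bicriteria is $1+\theta$.*

*Proof.* Let $\bar t=(\sigma+1)^{-1/\sigma}$, the point at which $t^{\sigma+1}$ has slope $1$. Define $\psi_\sigma(t)=t^{\sigma+1}$ for $t\le\bar t$, and $\psi_\sigma(t)=t-\xi$ for $t\ge\bar t$. This function is convex. Every normalized $\hat\ell\in\mathcal L_\sigma$ satisfies

$$
t\hat\ell(t)\ge\min(t,t^{\sigma+1})\ge\psi_\sigma(t),
$$

so $\varphi\ge\psi_\sigma$. Conversely, $\varphi(t)\le t^{\sigma+1}$ and the slopes of $\varphi$ are at most $1$. Thus $\varphi=\psi_\sigma$.

For $\mathcal L_{\rm all}$, monotonicity gives $t\hat\ell(t)\ge\max(t-1,0)$. Also $\varphi\le\psi_\sigma$ for every $\sigma$, and $\psi_\sigma(t)\to\max(t-1,0)$ as $\sigma\to\infty$. Thus $\varphi(t)=\max(t-1,0)$. Substituting in Theorem 1 gives the formulas. ∎

### C. Proportional Fairness

**Theorem 2.**

*(a) Every network has an equilibrium under the proportionally fair policy. It can be chosen so that each junction state is a limit of proportionally fair states with positive flow on all streams.*

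*(b) Every equilibrium under this policy satisfies $\varphi(r)\,C^{EQ}\le C^{OPT}(r)$ for all $r>0$. In particular, $C^{EQ}\le C^{OPT}(2)$ for arbitrary delay functions. For affine delays, $C^{EQ}\le\frac43C^{OPT}(1)$ and $C^{EQ}\le C^{OPT}(\frac54)$.*

*(c) A policy that accepts any state that is not proportionally fair has a strictly larger price of anarchy and bicriteria on each $\mathcal L_\sigma$, and a strictly larger bicriteria on $\mathcal L_{\rm all}$.*

*Proof.* Part (b) is the case $\theta=1$ of Theorem 1 and Corollary 1. Part (c) holds because such a policy has $\theta>1$, and each formula in Corollary 1 is strictly increasing in $\theta$.

For (a), first fix strictly positive flows $z$ at one junction, and consider

$$
\Psi(g)=\sum_i\int_1^{g_i}\frac{z_i}{\gamma}\,\ell_i\!\left(\frac{z_i}{s_i\gamma}\right)d\gamma .
$$

The integrands are strictly decreasing in $\gamma$, so $\Psi$ is strictly concave. For $\gamma\le1$, each integrand is at least a positive multiple of $1/\gamma$. Hence $\Psi\to-\infty$ on $G$ when any $g_i\to0$, and $\Psi$ has a unique maximizer in $G$, which is strictly positive. The gradient of $\Psi$ is $p$. The maximizer therefore gives the unique proportionally fair state with flows $z$.

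Next fix a strictly positive $\bar g\in G$. The inequality $\langle p,\bar g\rangle\le\langle p,g\rangle$ can be written as

$$
\sum_i\ell_i(u_i)\,(s_i\bar g_iu_i-z_i)\le0. \tag{6}
$$

Suppose that $z$ is bounded and $s$ is bounded away from zero. Each term of (6) is then bounded below and tends to infinity with $u_i$, so $u$ is bounded. The conditions defining a proportionally fair state are closed. Together with uniqueness, this shows that the state depends continuously on strictly positive $(z,s)$.

Now add a fixed background flow $\varepsilon>0$ to every stream. The delays become continuous functions of the path flows, so a Wardrop equilibrium exists [24]. Let $\varepsilon\to0$. The path flows and shares lie in compact sets, and the ratios $u$ stay bounded by (6). Along a subsequence, all of them converge. Equation (1), proportional fairness and the least-delay condition pass to the limit. ∎

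The guarantee extends to drivers who have not reached equilibrium. It also tolerates a bounded extra delay that is not a function of $u_i$, such as the wait for the end of a red phase.

**Proposition 1.** *Consider finitely many days with the same demand. On each day, let stream $i$ have delay $c_i=\ell_i(u_i)+e_i$, where $e_i\in[0,D_i]$ is arbitrary. Suppose that (2) holds at each junction for a finite $\theta$, with $p_i=s_iu_ic_i$. Suppose also that the drivers' regret is at most $R$: the average social cost $\bar C$ exceeds by at most $R$ the average cost of any fixed routing evaluated at the observed delays. If $R\ge0$, every plan for $r$ times the demand satisfies*

$$
\theta\,\varphi(r/\theta)\,\bar C\ \le\ \sum_iz_i'\big(\ell_i(u_i')+D_i\big)+rR .
$$

*Proof.* Take $\lambda$ and $\mu$ as in Theorem 1. Since $c_i-D_i\le\ell_i(u_i)\le c_i$, Lemma 1 gives

$$
z_i'\big(\ell_i(u_i')+D_i\big)\ge\lambda c_iz_i'-\mu p_ig_i'
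$$

on each day. Sum over streams and average over days. The right side is at least $\lambda r(\bar C-R)-\mu\theta\bar C$, and $\lambda\le1$. ∎

### D. Mixed Autonomy

Suppose now that a vehicle of type $j$ needs a time headway $h_{ij}>0$ on road $i$, and that each commodity has one type. If the road has green fraction $g_i$ and carries flows $z_{ij}$, all its users have delay $\ell_i(u_i)$, where

$$
g_iu_i=\sum_jh_{ij}z_{ij}. \tag{7}
$$

With two types, affine $\ell_i$ and $g_i=1$, this is the model of [1]. The *degree of asymmetry* is $\max_{i,j,j'}h_{ij}/h_{ij'}$.

To place this in our model, replace road $i$ by parallel streams $(i,j)$, one reserved for each type. Stream $(i,j)$ has saturation flow $1/h_{ij}$ and delay function $\ell_i$. Replace each set $G$ by

$$
\hat G=\Big\{(g_{ij})\ge0:\ \big(\textstyle\sum_jg_{ij}\big)_i\in G\Big\}.
$$

We call the result the *divided network*. It describes roads whose right of way can be split among the types without loss.

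Call a plan *shared* if $u_{ij}=u_i$ and $g_{ij}=\kappa_{ij}g_i$ on every road, for some probability vector $(\kappa_{ij})_j$. Shared plans satisfy (7). Conversely, every solution of (7) gives a shared plan: take $\kappa_{ij}$ proportional to $h_{ij}z_{ij}$, or arbitrary on an empty road. The optimum of the divided network is thus at most the optimum with shared lanes.

**Theorem 3.** *Consider any number of vehicle types with arbitrary positive headways. Run the divided network under the proportionally fair policy. An equilibrium exists, and every equilibrium satisfies the bounds of Theorem 2(b), whether the optimum divides its roads or shares them.*

*Proof.* Each $\hat G$ is compact and convex and contains a strictly positive vector. Theorem 2 therefore applies to the divided network, whose plans include all shared plans. ∎

If division retains only a fraction $1-\delta$ of the capacity, the controller works with $(1-\delta)\hat G$. Inequality (2) then holds for all $g'\in\hat G$ with $\theta=1/(1-\delta)$. The proof of Theorem 1 gives the corresponding bounds against the lossless optimum, again independent of the headways.

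We next consider lanes that must be shared. Give type $j$ a weight $\omega_j>0$, and define the pressure of road $i$ as

$$
P_i=\sum_j\kappa_{ij}\,\omega_j\,p_{ij},\qquad p_{ij}=\frac{u_i\,\ell_i(u_i)}{h_{ij}} .
$$

Then $P_ig_i=\sum_j\omega_jN_{ij}$ is a weighted vehicle count. We call the signals *$\omega$-fair* if $\langle P,g'\rangle\le\langle P,g\rangle$ for all $g'\in G$ at each junction.

Shared equilibria with $\omega$-fair signals exist by the proof of Theorem 2(a). Indeed, road $i$ acts as a stream with flow $\sum_j\omega_jz_{ij}$ and saturation flow $\sum_j\kappa_{ij}\omega_j/h_{ij}$. The latter is continuous in positive flows and lies in a compact positive interval. In the final step, we pass to a subsequence along which $\kappa$ also converges.

**Theorem 4.** *Suppose that lanes are shared and the degree of asymmetry is at most $k$.*

*(a) With $\omega$-fair signals and all weights equal to $1$, every equilibrium satisfies $k\,\varphi(r/k)\,C^{EQ}\le C^{OPT}(r)$. In particular, $C^{EQ}\le C^{OPT}(1+k)$ for arbitrary delay functions.*

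*(b) Suppose that there are two types, regular (1) and autonomous (2), with $h_{i2}\le h_{i1}$ on every road. Let $\rho=(1+\sqrt{1+8k})/2$ and $\omega=(\rho-1,1)$. With $\omega$-fair signals, every equilibrium satisfies $C^{EQ}\le C^{OPT}(\rho)$ for arbitrary delay functions.*

*Both bounds are tight already for two types on parallel roads without signals, so no signal policy improves them.*

*Proof.* For (a), $P_i$ is an average of the numbers $p_{ij}$, so $p_{ij}\le kP_i$. For $(g_{ij}')\in\hat G$, put $g_i'=\sum_jg_{ij}'$. At each junction,

$$
\sum_{i,j}p_{ij}g_{ij}'\le k\sum_iP_ig_i'\le k\sum_iP_ig_i=k\sum_{i,j}p_{ij}g_{ij}.
$$

This is (2) with $\theta=k$, so the proof of Theorem 1 applies.

For (b), note that $\rho\ge2$ and $\rho(\rho-1)=2k$. Put $\lambda_1=1$ and $\lambda_2=2/\rho$, so that $\omega_j=\rho\lambda_j-1$. From $h_{i2}\le h_{i1}\le kh_{i2}$ we get

$$
\max\left(\frac1{h_{i1}},\frac{2}{\rho h_{i2}}\right)\le\min\left(\frac{\rho-1}{h_{i1}},\frac1{h_{i2}}\right).
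$$

Hence $\lambda_jp_{ij}\le P_i$ for both types. Since $\varphi(t)\ge\max(t-1,0)\ge\lambda_j(t-1)$, we may apply Lemma 1 to streams of type $j$ with $\lambda=\mu=\lambda_j$.

Let $C_j$ be the equilibrium cost of type $j$, and use (3) for each type. Every plan for $\rho$ times the demand has cost

$$
C'\ \ge\ \rho\sum_j\lambda_jC_j-\sum_iP_ig_i'\ \ge\ \sum_j(\rho\lambda_j-\omega_j)\,C_j=C^{EQ}.
$$

Tightness is shown in Examples 4 and 5. ∎

## V. TIGHTNESS OF THE BOUND

### A. Worst-Case Networks

We now finish the proof of Theorem 1. The policy may accept only one unfair state, so we must reproduce that state exactly, including its unequal delays. We do so by joining many copies of the junction into routes of equal total delay.

Fix $0<\eta<\theta$. There are an accepted state $(G,s,g,u,c)$ and a vector $g'\in G$ such that

$$
B>\eta A,\qquad\text{where } A=\langle p,g\rangle,\quad B=\langle p,g'\rangle .
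$$

For $\eta\ge1$ this follows from Definition 2. For $\eta<1$, take an uncontrolled road with positive flow. Write $z_i=s_ig_iu_i$, $I=\{i:u_i>0\}$ and $c_{\max}=\max_ic_i$. Note that $c_i>0$ for $i\in I$. Also fix a mixture $(\alpha_m,t_m,\hat\ell_m)$ with mean $r/\eta$.

*Parameters.* For $T>c_{\max}$ and $i\in I$, let $q_i=\lceil T/c_i\rceil-1$. Then $q_i\ge1$ and $0<T-q_ic_i\le c_{\max}$. As $T\to\infty$,

$$
A_T:=\sum_{i\in I}z_i\,\frac{T}{q_i}\ \longrightarrow\ A .
$$

Take $T$ large enough that $\eta A_T<B$. Choose positive integers $n_m$, each divisible by every $q_i$, and put $n=\sum_mn_m$ and $\tau=\sum_mn_mt_m/n$. The fractions $n_m/n$ can be arbitrarily close to $\alpha_m$, which makes $\tau$ arbitrarily close to $r/\eta$. We may therefore assume that

$$
A_T<\tau B/r. \tag{8}
$$

*The network.* For each $m$, take a group of $n_m$ copies of the junction. In group $m$, give stream $i\in I$ the delay function $w\mapsto c_i\,\hat\ell_m(w/u_i)$. Streams outside $I$ keep a delay function in $\mathcal L$ whose value at zero is $c_i$. Join one origin to one destination by the following disjoint routes.

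1. For each $m$ and $i\in I$, split the $n_m$ copies of stream $i$ into chains of length $q_i$. Each chain, followed by an uncontrolled road of constant delay $T-q_ic_i$, is a route.
2. Each copy of a stream outside $I$, followed by an uncontrolled road of constant delay $T$, is a route.
3. One further route, the bypass, is an uncontrolled road of constant delay $T$.

*The comparison plan.* Use the shares $g'$ at every copy. In group $m$, send flow $s_ig_i'u_it_m$ along each chain of stream $i$, at ratio $u_it_m$. Leave the other routes empty. The total flow $d'$ satisfies

$$
Td'=\sum_m\sum_{i\in I}n_m\,\frac{T}{q_i}\,s_ig_i'u_it_m\ \ge\ n\tau B, \tag{9}
$$

because $T/q_i\ge c_i$. Set the demand to $d=d'/r$. This plan routes $r$ times the demand, so

$$
C^{OPT}(r)\le B\sum_mn_mt_m\hat\ell_m(t_m)+c_{\max}\,d'. \tag{10}
$$

The last term covers the constant roads at the ends of the chains.

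*The equilibrium.* Put every copy in the accepted state. Each chain of stream $i$ then carries $z_i$, and its route has delay exactly $T$. Together the chains carry $nA_T/T$, which is less than $d$ by (8) and (9). Send the remaining demand along the bypass. Routes of the second kind are empty and have delay at least $T$. This is an equilibrium under $\Pi$, and its cost is $C^{EQ}=Td'/r$.

By (9) and (10),

$$
E_\Pi(r)\ \le\ \frac r\tau\sum_m\frac{n_m}{n}\,t_m\hat\ell_m(t_m)+\frac{r\,c_{\max}}T .
$$

Let $n_m/n\to\alpha_m$, then let $T\to\infty$, and take the infimum over mixtures. This gives $E_\Pi(r)\le\eta\,\varphi(r/\eta)$. Letting $\eta\uparrow\theta$ completes the proof of Theorem 1. ∎

### B. Examples

In Examples 2 and 3, the junction has two streams and $G=\{g\ge0:g_1+g_2\le1\}$. All states considered have $g_1,g_2>0$ and $g_1+g_2=1$.

**Example 2 (standard rules).** A policy that accepts such a state has $\theta\ge\max(p_1,p_2)/\langle p,g\rangle$. The table gives accepted states for three rules, with $c=(1,1)$ and any $K>1$. The last rule is max-pressure control with no downstream queues, applied to mean counts.

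| Rule | Equalizes | $s$ | $u$ | $g_2$ | Lower bound on $\theta$ |
|---|---|---|---|---|---|
| Equisaturation [7] | $u_i$ | $(1,K)$ | $(1,1)$ | $\to0$ | $K$ |
| $P_0$ [9] | $s_ic_i$ | $(1,1)$ | $(1/K,1)$ | $\to0$ | $K$ |
| Max pressure [11] | $s_iN_i$ | $(1,K)$ | $(1,1)$ | $1/(K^2+1)$ | $(K^2+1)/(K+1)$ |

Each rule has $\theta=\infty$. In our model, each therefore has unbounded price of anarchy and bicriteria, even for affine delays. This does not conflict with the capacity guarantees of [9] and [11], which concern whether the demand can be served at all.

**Example 3 (local delay minimization).** A controller that knows the delay functions could minimize its junction's total delay for the current flows. This rule lies outside Definition 1, but it too can be much worse than proportional fairness.

Let $1\le\nu<\sigma$ be integers. Take two parallel streams with $\ell_1(u)=u^\sigma$, $\ell_2(u)=u^\nu$ and $s=(1,\sigma/\nu)$. At $u=(1,1)$, both delays equal $1$. For fixed flows, the total delay is convex in $g$, and here both of its partial derivatives equal $-\sigma$. Thus neither the controller nor the drivers wish to change.

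As $g_2\to0$, the demand and the equilibrium cost tend to $1$. Routing $r$ units on stream 2 with all the green time costs $r^{\nu+1}(\nu/\sigma)^\nu$. Taking $\nu=\lfloor\sigma/2\rfloor$ shows that the price of anarchy on $\mathcal L_\sigma$ is at least $2^{\lfloor\sigma/2\rfloor}$. Under proportional fairness it is $1/(1-\xi)=\Theta(\sigma/\log\sigma)$. Taking $\nu=1$ shows that the bicriteria of delay minimization is at least $\sqrt\sigma$.

In the next two examples, $x$ and $y$ are the regular and autonomous flows on a road. All roads are shared and have no signals.

**Example 4 (two-sided asymmetry).** We extend Example 2 of [1]. Fix a mixture with mean $r/k$. For each $m$, take two parallel roads with delays

$$
\hat\ell_m\!\left(\frac{x+y/k}{\alpha_m}\right)\qquad\text{and}\qquad\hat\ell_m\!\left(\frac{x/k+y}{\alpha_m}\right).
$$

The demand is one unit of each type. Put $\alpha_m$ regular units on the first road of each pair and $\alpha_m$ autonomous units on the second. All delays equal $1$, so this is an equilibrium of cost $2$.

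Now put $k\alpha_mt_m$ units of the opposite type on each road instead. This routes $r$ units of each type at cost $2k\sum_m\alpha_mt_m\hat\ell_m(t_m)$. Taking the infimum over mixtures shows that Theorem 4(a) is tight.

**Example 5 (one-sided asymmetry).** Let $Y=k/\rho=(\rho-1)/2$. Take three parallel roads with delays

$$
(x+y/k)^\sigma,\qquad\big((x+y)/Y\big)^\sigma,\qquad1 .
$$

The demand is $1$ regular unit and $Y$ autonomous units. Placing these on the first and second roads, respectively, gives an equilibrium of cost $1+Y$.

Multiply the demand by $\gamma\rho$, where $0<\gamma<1$. Put all $\gamma k$ autonomous units on the first road and $\gamma Y$ regular units on the second. Put the remaining $\gamma(\rho-Y)=\gamma(1+Y)$ regular units on the third. The cost is

$$
\gamma^{\sigma+1}(k+Y)+\gamma(1+Y),
$$

which is less than $1+Y$ for large $\sigma$. No factor below $\rho$ is therefore valid in Theorem 4(b).

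### C. Discussion

Theorem 3 takes a simple form for the road of [1], whose delay is $b+a(kx+y)$. Treat the free-flow part $b$ as a separate constant road, so that the controller counts only vehicles held up by congestion. Proportional fairness then divides the right of way in the ratio $\sqrt k\,x:y$. The regular and autonomous delays become

$$
b+a\sqrt k\,(\sqrt k\,x+y)\qquad\text{and}\qquad b+a(\sqrt k\,x+y).
$$

The Jacobian of this pair is symmetric and positive semidefinite, so the nonmonotonicity identified in [1] disappears. At $k=2.5$, the guarantee improves from the value $8/3$ in [1] to $4/3$. It remains below $1.39$ if division wastes a tenth of the capacity.

This guarantee concerns total delay. At fixed flows and $k\ge1$, regular vehicles wait at least as long as they would on the shared road, and autonomous vehicles wait no longer.

Finally, networks without any control are special cases of our model, and they already attain the classical bounds [3], [4]. No controller, however well informed, can therefore improve the worst-case bounds of Theorem 2(b). The uniqueness statement in Theorem 2(c) is restricted to the policies of Definition 1.

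## VI. CONCLUSIONS

In the static volume-to-capacity model, the worst-case efficiency of selfish routing under a policy based on local measurements is determined by the policy's distance from proportional fairness. Proportionally fair control attains the classical price of anarchy and bicriteria against a planner who sets both routes and timings. When right of way can be divided among vehicle types without loss, it does so for every degree of asymmetry. Our results do not cover queues that block upstream junctions, the coordination of offsets, or within-day dynamics. Whether similar guarantees hold in those settings remains open.

## REFERENCES

[1] D. A. Lazar, S. Coogan, and R. Pedarsani, "The price of anarchy for transportation networks with mixed autonomy," *American Control Conference*, 2018. arXiv:1710.07867.

[2] D. A. Lazar, S. Coogan, and R. Pedarsani, "Routing for traffic networks with mixed autonomy," arXiv:1809.01283, 2018.

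[3] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, vol. 49, 2002.

[4] T. Roughgarden, "The price of anarchy is independent of the network topology," *Journal of Computer and System Sciences*, vol. 67, 2003.

[5] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games and Economic Behavior*, vol. 64, 2008.

[6] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, vol. 62, 2015.

[7] F. V. Webster, *Traffic Signal Settings*, Road Research Technical Paper 39, 1958.

[8] M. J. Smith, "Traffic control and route-choice; a simple example," *Transportation Research Part B*, vol. 13, 1979.

[9] M. J. Smith, "A local traffic control policy which automatically maximises the overall travel capacity of an urban road network," *Traffic Engineering and Control*, vol. 21, 1980.

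[10] M. J. Smith and T. van Vuren, "Traffic equilibrium with responsive traffic control," *Transportation Science*, vol. 27, 1993.

[11] P. Varaiya, "Max pressure control of a network of signalized intersections," *Transportation Research Part C*, vol. 36, 2013.

[12] N. Mehr and R. Horowitz, "Pricing traffic networks with mixed vehicle autonomy," arXiv:1904.01226, 2019.

[13] D. A. Lazar and R. Pedarsani, "The role of differentiation in tolling of traffic networks with mixed autonomy," arXiv:2103.13553, 2021.

[14] D. Rey and M. W. Levin, "Blue phase: Optimal network traffic control for legacy and autonomous vehicles," *Transportation Research Part B*, vol. 130, 2019.

[15] P. Marcotte, "Network design problem with congestion effects: A case of bilevel programming," *Mathematical Programming*, vol. 34, 1986.

[16] U. Bhaskar, K. Ligett, and L. J. Schulman, "Network improvement for equilibrium routing," *Integer Programming and Combinatorial Optimization*, 2014.

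[17] M. Gairing, T. Harks, and M. Klimm, "Complexity and approximation of the continuous network design problem," arXiv:1307.4258, 2013.

[18] F. Kelly, "Charging and rate control for elastic traffic," *European Transactions on Telecommunications*, vol. 8, 1997.

[19] N. S. Walton, "Concave switching in single and multihop networks," *ACM SIGMETRICS*, 2014.

[20] G. Nilsson and G. Como, "Generalized proportional allocation policies for robust control of dynamical flow networks," *IEEE Transactions on Automatic Control*, vol. 67, 2022.

[21] S. Ebadian, A. Kahng, D. Peters, and N. Shah, "Optimized distortion and proportional fairness in voting," *ACM Conference on Economics and Computation*, 2022.

[22] R. Cole, J. R. Correa, V. Gkatzelis, V. Mirrokni, and N. Olver, "Decentralized utilitarian mechanisms for scheduling games," *Games and Economic Behavior*, vol. 92, 2015.

[23] S. Im, J. Kulkarni, and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *Journal of the ACM*, vol. 65, 2018.

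[24] M. J. Smith, "The existence, uniqueness and stability of traffic equilibria," *Transportation Research Part B*, vol. 13, 1979.
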